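# Two-sided semiconvergence bounds for the randomized row iterative method with Gaussian sampling

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the randomized row iterative (RRI) method for an inconsistent system of rank $r$, with a fresh Gaussian sketch of $q\le r-6$ columns at each step. Wu and Xiang bounded its noise error from above in terms of the condition number. We bound the mean squared noise error from above and below, at every iteration $k$, by one explicit function of the singular values $\sigma_j$ evaluated at two parameter values. The constants are absolute, and the bounds agree up to a factor depending only on $\sigma_q/\sigma_{q+6}$.

Until it saturates, this error grows like $\log k$ for geometrically decaying singular values. It grows like $k^{1/\beta}$ when $\sigma_j^2\asymp j^{-\beta}$, $\beta>1$ and $r\ge 2q+10$. The standard estimate grows like $k$ in both cases. We also bound the total error of the RRI method and of its extended variant. For polynomial decay and fixed $q$ we match their dependence on $k$ before saturation, under a source condition in the RRI case.

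**KEYWORDS**

effective dimension, extended randomized row iterative method, Gaussian sampling, semiconvergence, sketch-and-project

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have rank $r$ and let $\mathbf b\in\mathbb R^m$. We are concerned with the possibly inconsistent system

$$A\mathbf x=\mathbf b. \tag{1}$$

Write $\mathbf x_{\rm LS}=A^\dagger\mathbf b$, $\mathbf b_R=A\mathbf x_{\rm LS}$ and $\mathbf b_N=\mathbf b-\mathbf b_R$. For a row iterative method, $\mathbf b_N$ acts as noise. The iterates may first approach $\mathbf x_{\rm LS}$ and then move away as this noise accumulates, a behavior known as semiconvergence. We examine it for the Gaussian member of the family of Gower and Richtárik [1].

**The RRI method with Gaussian sampling.** *Choose $\mathbf x^{(0)}\in\mathcal R(A^T)$. For $k=1,2,\dots$, draw an independent standard Gaussian matrix $\Omega_k\in\mathbb R^{m\times q}$ and set*

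$$\mathbf x^{(k)}=\mathbf x^{(k-1)}+(\Omega_k^TA)^\dagger\Omega_k^T(\mathbf b-A\mathbf x^{(k-1)}). \tag{2}$$

The version with a positive definite parameter matrix $\tilde G$, measured in the $\tilde G^{-1}$-norm, reduces to (2) on replacing $A$ by $A\tilde G^{1/2}$.

Let $\tilde{\mathbf x}^{(k)}$ be computed from $\mathbf b_R$ with the same start and sketches. The noise error is $\mathbf e_N^{(k)}=\mathbf x^{(k)}-\tilde{\mathbf x}^{(k)}$, and the iteration error is $\mathbf e_I^{(k)}=\tilde{\mathbf x}^{(k)}-\mathbf x_{\rm LS}$. As Section 2.1 shows,

$$E\|\mathbf e_N^{(k)}\|^2=F_k\|\mathbf b_N\|^2$$

with $F_k$ independent of $\mathbf b$. For $A$ of full column rank, the Gaussian semiconvergence theorem of Wu and Xiang [2, Theorem 2] reads $F_k\le\sqrt{m\kappa k}\,F_1$, where $\kappa$ is the condition number of $A^TA$. The underlying argument gives

$$F_k\le F_1\min\{k,1/\mu_0\}, \tag{3}$$

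where $\mu_0$ is the smallest nonzero eigenvalue of the expected projector in (2).

Estimates of this type go back to Needell [3] and to Zouzias and Freris [4]. Rebrova and Needell [5] treated Gaussian blocks, and Gan and Wu [6] recently allowed noise in the matrix. Both factors in (3) have been sharpened: Dereziński and Rebrova [7] obtained sharp estimates of $\mu_0$, and Goldshlager, Hu and Lin [8] proved $F_1\le200/\sigma_{2q}^2$ for $6\le q\le r/2$. However, (3) treats all the noise as if it entered the slowest direction. Even with the exact $F_1$ and $\mu_0$, it can be too large by a factor exponential in $r$ (Section 4).

To state our replacement, let $\lambda_j=\sigma_j^2$, with $\lambda_1\ge\dots\ge\lambda_r>0$, and put

$$d(\gamma)=\sum_{j=1}^r\frac{\lambda_j}{\lambda_j+\gamma},\qquad D(\gamma)=\sum_{j=q}^r\frac{\lambda_j}{\lambda_j+\gamma},\qquad \Phi_k(\gamma)=\frac{D(\gamma/k)}{\gamma D(\gamma)}.$$

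For $1\le q\le r-6$, define $\gamma_->\gamma_+>0$ and $K$ by

$$d(\gamma_-)=q-\tfrac12,\qquad d(\gamma_+)=q+5,\qquad K=\gamma_-/\gamma_+ .$$

Our main result, Theorem 1, is that

$$c\,\Phi_k(\gamma_-)\le F_k\le C\,\Phi_k(\gamma_+)$$

with absolute constants, for every spectrum and every $k$. The two sides have the same order whenever $\sigma_q/\sigma_{q+6}$ is bounded.

Several ingredients come from earlier work. The equation $d(\gamma)=q$ appears in the approximation of the expected projector in [9]. Effective dimensions are known to govern the variance of averaged stochastic gradient descent [10, 11], and covariance comparisons like ours are used for that method in [12]. The new difficulty in (2) is the random inverse Gram matrix, which need not concentrate. We control it by a weighted form of the Gaussian integration by parts behind the Stein–Haff identity [13].

Section 2 contains the analysis of the RRI method, and Section 3 treats the extended method. Section 4 evaluates the bounds for three classes of spectra. Section 5 concludes.

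We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Vectors in $\mathcal R(A^T)$ and $\mathcal R(A)$ are expressed in the right and left singular bases, respectively, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. For a given $\gamma$ we abbreviate $\omega_j=\lambda_j/(\lambda_j+\gamma)$. We shall often use $\Phi_k(\gamma)\ge1/\gamma$ and

$$\sum_{j<q}(1-\omega_j)=D(\gamma)-\bigl(d(\gamma)-q+1\bigr). \tag{4}$$

In particular, $D(\gamma_-)\ge\frac12$ and $D(\gamma_+)\ge6$.

## 2 | SEMICONVERGENCE OF THE GAUSSIAN RRI METHOD

### 2.1 | Propagation of second moments

In singular coordinates $\Omega^TA=G\Sigma$, where $G=[g_1,\dots,g_r]$ is a $q\times r$ standard Gaussian matrix. Define

$$a_j=\sigma_jg_j,\qquad W=\sum_ja_ja_j^T,\qquad T=\operatorname{tr}W^{-1},\qquad v_j=W^{-1}a_j .$$

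The matrix $P$ with entries $P_{ij}=a_i^Tv_j$ is the rank-$q$ orthogonal projector used in one step. Put

$$p_i=E[P_{ii}],\quad M_{ij}=E[P_{ij}^2],\quad s_i=E[P_{ii}(1-P_{ii})]=\sum_{j\ne i}M_{ij},\quad \eta_i=E\|v_i\|^2 .$$

Then $\sum_ip_i=q$, $\sum_i\eta_i=E[T]$ and $0<s_i\le p_i(1-p_i)$.

Let $B$ be the symmetric nonnegative matrix with $B_{ij}=M_{ij}$ for $i\ne j$ and

$$B_{ii}=E(1-P_{ii})^2=1-p_i-s_i\ge(1-p_i)^2 .$$

Its row sums are $1-p_i$. Replacing $g_j$ by $-g_j$ changes the sign of the off-diagonal entries in row and column $j$ of $P$, and of no others. Hence $E[P]=\operatorname{diag}(p_i)$ and, for a fixed vector $\mathbf y$,

$$E\bigl[((I-P)\mathbf y)_i^2\bigr]=\sum_jB_{ij}y_j^2. \tag{5}$$

Since $A^T\mathbf b_N=0$, we may write $\Omega^T\mathbf b_N=\|\mathbf b_N\|\zeta$, where $\zeta$ is standard Gaussian and independent of $G$. A step multiplies the noise error by $I-P$ and adds $\|\mathbf b_N\|v_i^T\zeta$ to its $i$th coordinate. Therefore $E[(\mathbf e_N^{(k)})_i^2]=\|\mathbf b_N\|^2\chi_i^{(k)}$, where

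$$\boldsymbol\chi^{(k)}=B\boldsymbol\chi^{(k-1)}+\boldsymbol\eta,\qquad \boldsymbol\chi^{(0)}=0,\qquad F_k=\sum_i\chi_i^{(k)}=\sum_{l=0}^{k-1}\boldsymbol\eta^TB^l\mathbf 1. \tag{6}$$

Given all the matrices $G$, the noise error has mean zero and the iteration error is fixed. With $\mathbf e^{(0)}=\mathbf x^{(0)}-\mathbf x_{\rm LS}$, it follows that

$$E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2=\sum_i(B^k\mathbf 1)_i(e_i^{(0)})^2+F_k\|\mathbf b_N\|^2. \tag{7}$$

### 2.2 | Estimates for one Gaussian sketch

We use the identity $E[g_j^TX]=E[\operatorname{div}_jX]$, with the divergence taken in $g_j$. The derivative of $W^{-1}$ with respect to $g_j$ in a direction $z$ is $-\lambda_jW^{-1}(zg_j^T+g_jz^T)W^{-1}$. This gives

$$\operatorname{div}_j(W^{-1}g_j)=(1-P_{jj})T-\|v_j\|^2, \tag{8}$$

$$\operatorname{div}_j(v_iv_i^Tg_j)=(1-P_{jj})\|v_i\|^2-P_{ij}^2T-2P_{ij}v_i^Tv_j\qquad(i\ne j). \tag{9}$$

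The integrations in this subsection are justified as soon as $r\ge q+2$. Given the other columns, $W\succeq W-a_ja_j^T\succ0$ almost surely. Our fields are then locally Lipschitz in $g_j$, with derivatives of polynomial growth. Each resulting term is bounded by a constant times $1+T+1/T$. This is integrable because $W\succeq\lambda_rGG^T$ and $1/T\le\operatorname{tr}W$.

**Lemma 1.** *Let $r\ge q+2$, $\gamma>0$ and $w=d(\gamma)$.*

*(a) If $w<q$, then $E[1/T]\le\gamma\bigl(1+\frac2{q-w}\bigr)$.*

*(b) Let $w>q+3$, fix $a\in\mathbb R^q$ and set $t=a^TW^{-1}a$. If $h:[0,\infty)\to[0,1]$ is smooth and $|xh'(x)|\le h(x)$ for all $x$, then*

$$E\bigl[h(t)\max\{T,1/\gamma\}\bigr]\le\frac1\gamma\Bigl(1+\frac2{w-q-3}\Bigr)E[h(t)].$$

*Proof.* Put $W_\omega=\sum_j\omega_ja_ja_j^T$ and $Z=q-\sum_j\omega_jP_{jj}$. Then $0\preceq W_\omega\preceq W$ and $Z\ge\max\{0,q-w\}$. Let $\mathcal L=\sum_j\omega_j\partial_j$, where $\partial_j$ differentiates in $g_j$ along $W^{-1}g_j$.

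For a scalar function $\psi$, integrate the field $\psi W^{-1}g_j$ by parts, multiply by $\omega_j$ and sum over $j$. By (8) and $\omega_j/\lambda_j=(1-\omega_j)/\gamma$,

$$E\bigl[\psi Z(\gamma^{-1}-T)\bigr]=E\bigl[\psi\{(w-q)T-\operatorname{tr}(W_\omega W^{-2})\}+\mathcal L\psi\bigr]. \tag{10}$$

Here $0\le\operatorname{tr}(W_\omega W^{-2})\le T$. We also have $\mathcal LT=-2\operatorname{tr}(W_\omega W^{-3})\in[-2T^2,0]$.

(a) Take $\psi=(1/T-\gamma)_+$, so that $\mathcal L\psi\le2$. The left side of (10) is at least $(q-w)E[\psi(\gamma^{-1}-T)]$. The right side is at most $2-(q-w)E[\psi T]$. Thus $E[\psi]\le2\gamma/(q-w)$, which proves (a).

(b) Since $\|W^{-1/2}W_\omega W^{-1/2}\|\le1$,

$$|\mathcal Lt|=2|a^TW^{-2}W_\omega W^{-1}a|\le2\|W^{-3/2}a\|\,\|W^{-1/2}a\|\le2tT .$$

Take $\psi=h(t)(1-1/(\gamma T))_+$. Then $\mathcal L\psi\ge-2\psi T-2h(t)/\gamma$, and the left side of (10) is nonpositive. Hence $(w-q-3)E[\psi T]\le2E[h(t)]/\gamma$. As $\psi T=h(t)(T-1/\gamma)_+$, this proves (b). ∎

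For a fixed index $i$, write $V=W-a_ia_i^T$, $T'=\operatorname{tr}V^{-1}\ge T$ and $t=a_i^TV^{-1}a_i$. The Sherman–Morrison formula gives

$$P_{ii}=\frac t{1+t},\qquad v_i=\frac{V^{-1}a_i}{1+t},\qquad W^{-1}=V^{-1}-(1+t)v_iv_i^T. \tag{11}$$

Deleting $\lambda_i$ lowers $d(\gamma)$ by less than one. So if $d(\gamma)>q+4$, Lemma 1(b) applies to $V$ conditionally on $a_i$ and yields

$$E\bigl[h(t)\max\{T',1/\gamma\}\bigr]\le\frac1\gamma\Bigl(1+\frac2{d(\gamma)-q-4}\Bigr)E[h(t)]. \tag{12}$$

The functions $1$, $t/(1+t)$ and $t/(1+t)^2$ are all admissible choices of $h$. At $\gamma=\gamma_+$, the factor in front of $E[h(t)]$ is $3/\gamma_+$.

**Lemma 2.** *Let $1\le q\le r-6$.*

*(a) For every $i$,*

$$\frac{\lambda_i}{3\lambda_i+5\gamma_-}\le p_i\le\frac{3\lambda_i}{3\lambda_i+\gamma_+}.$$

*(b) For $i\ne j$, $M_{ij}\le\lambda_j\eta_i$.*

*(c) If $d(\gamma)>q+4$, then $\eta_i\le\Theta(\gamma)s_i$ for every $i$, where*

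$$\Theta(\gamma)=\frac{1+2/(d(\gamma)-q-4)}{\gamma\,(D(\gamma)-4)}.$$

*In particular, $\Theta(\gamma_+)\le9/(\gamma_+D(\gamma_+))$.*

*(d) If $i\ge q$ and $\lambda_i\le\gamma_-$, then $\eta_i\ge p_i/(2304\,\gamma_-D(\gamma_-))$.*

*Proof.* (a) By (12) with $h=1$, we have $E[t]=\lambda_iE[T']\le3\lambda_i/\gamma_+$. Jensen's inequality gives the upper bound.

Next, $E[t\mid V]=\lambda_iT'$ and $E[t^2\mid V]\le3(\lambda_iT')^2$. By the Cauchy–Schwarz inequality,

$$E[P_{ii}\mid V]\ge\frac{E[t\mid V]^2}{E[t(1+t)\mid V]}\ge\frac{\lambda_i}{3\lambda_i+1/T'} .$$

Lemma 1(a) gives $E[1/T']\le E[1/T]\le5\gamma_-$, and Jensen's inequality yields the lower bound.

(b) Integration by parts and (9) give

$$\frac{M_{ij}}{\lambda_j}=E\bigl[(1-P_{jj})\|v_i\|^2-P_{ij}^2T-2P_{ij}v_i^Tv_j\bigr]. \tag{13}$$

Since $\|v_j\|^2\le P_{jj}T$, we have $2|P_{ij}v_i^Tv_j|\le P_{ij}^2T+P_{jj}\|v_i\|^2$. The integrand is therefore at most $\|v_i\|^2$.

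(c) Let $V_\omega=\sum_{j\ne i}\omega_ja_ja_j^T$ and $\Gamma=v_i^TV_\omega W^{-1}v_i$. Multiplying (13) by $\omega_j$ and summing gives

$$E\Bigl[\|v_i\|^2\sum_{j\ne i}\omega_j(1-P_{jj})\Bigr]-2E[\Gamma]=E\sum_{j\ne i}P_{ij}^2\Bigl(\frac{1-\omega_j}\gamma+\omega_jT\Bigr). \tag{14}$$

Because $\sum_{j\ne i}P_{ij}^2=t/(1+t)^2$, inequality (12) bounds the right side by $(D(\gamma)-4)\Theta(\gamma)s_i$.

The numbers $P_{jj}\in[0,1]$ sum to $q$, so $\sum_j\omega_jP_{jj}\le\sum_{j\le q}\omega_j$. Consequently

$$\sum_{j\ne i}\omega_j(1-P_{jj})\ge D(\gamma)-2 .$$

It remains to show that $E[\Gamma]\le\eta_i$. By (11), $\Gamma\le v_i^TV_\omega V^{-1}v_i$. Condition on the columns other than $g_i$, and let $S$ be the conditional expectation of $v_iv_i^T$. In an eigenbasis of $V$, changing the sign of one coordinate of $a_i$ preserves its law and changes only the sign of that coordinate of $v_i$. Hence $S$ is diagonal in this basis, and $V^{-1}S\succeq0$. Since $V_\omega\preceq V$, we obtain $\operatorname{tr}(V_\omega V^{-1}S)\le\operatorname{tr}S$, and so $E[\Gamma]\le\eta_i$.

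The left side of (14) is thus at least $(D(\gamma)-4)\eta_i$, and $D(\gamma)>5$ by (4). This proves the first assertion. The second follows from $D(\gamma_+)\ge6$.

(d) We split off the leading columns, as in the analysis of randomized low-rank approximation [14]. Write $\gamma=\gamma_-$ and $D=D(\gamma_-)$, and set

$$\ell=\lfloor18D\rfloor\ge9,\qquad j_0=\max\{q-\ell,0\},\qquad H=[a_1,\dots,a_{j_0}].$$

Decompose $a_i=H\alpha+a_\perp$ with $a_\perp\perp\mathcal R(H)$, where $\alpha$ is absent if $j_0=0$. Since $\|H^Tv_i\|^2\le P_{ii}$,

$$P_{ii}=v_i^Ta_i\le\|v_i\|\|a_\perp\|+\tfrac12P_{ii}+\tfrac12\|\alpha\|^2 .$$

As $i>j_0$, the vector $a_i$ is independent of $H$, and $E\|a_\perp\|^2\le\ell\lambda_i$. Therefore

$$p_i\le2\sqrt{\ell\lambda_i\eta_i}+E\|\alpha\|^2. \tag{15}$$

Suppose that $j_0\ge1$. By (4), $\sum_{j<q}(1-\omega_j)=D-\frac12\le(\ell-1)/18$. The last $\ell$ terms of this sum are each at least $1-\omega_{j_0}$, so $\omega_j\ge17/18$ for $j\le j_0$. Thus

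$$\sum_{j\le j_0}\frac\gamma{\lambda_j}=\sum_{j\le j_0}\frac{1-\omega_j}{\omega_j}\le\frac{\ell-1}{17}.$$

A $q\times j_0$ standard Gaussian matrix $G_0$ satisfies the inverse Wishart formula $E(G_0^TG_0)^{-1}=I/(q-j_0-1)$. Hence

$$E\|\alpha\|^2=\frac{\lambda_i}{\ell-1}\sum_{j\le j_0}\frac1{\lambda_j}\le\frac{\lambda_i}{17\gamma}.$$

By (a), $p_i\ge\lambda_i/(8\gamma)$. So $E\|\alpha\|^2\le p_i/2$, which also holds when $j_0=0$. Now (15) gives

$$\eta_i\ge\frac{p_i^2}{16\ell\lambda_i}\ge\frac{p_i}{2304\,\gamma D}.\qquad∎$$

### 2.3 | The noise error

**Theorem 1.** *Let $A$ have rank $r$, and apply the RRI method with Gaussian sampling and $1\le q\le r-6$. Then, for $k=1,2,\dots$,*

$$\frac{1}{20000}\,\Phi_k(\gamma_-)\,\|\mathbf b_N\|^2\le E\|\mathbf e_N^{(k)}\|^2\le144\,\Phi_k(\gamma_+)\,\|\mathbf b_N\|^2. \tag{16}$$

*Moreover, $\Phi_k(\gamma_+)\le K^2\Phi_k(\gamma_-)$ and $K\le78\,\lambda_q/\lambda_{q+6}$.*

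*Proof.* *Upper bound.* Let $\Theta=\Theta(\gamma_+)$. The row sums of $B$ are $1-p_i$, and $\eta_i\le\Theta s_i\le\Theta p_i$. Induction in (6) therefore gives

$$\chi_i^{(k)}\le\Theta\qquad\text{for all } i,k. \tag{17}$$

Using (17) in the off-diagonal terms of (6), we get $\chi_i^{(k)}\le(1-p_i)\chi_i^{(k-1)}+2\Theta s_i$. Hence

$$\chi_i^{(k)}\le2\Theta s_i\min\{k,1/p_i\}\le2\Theta(1-p_i)\min\{1,kp_i\}.$$

Since $\sum_ip_i=q$, we have $\sum_{i<q}(1-p_i)\le\sum_{i\ge q}p_i$. Lemma 2(a) and the inequality $\min\{1,3y\}\le4y/(1+y)$ now give

$$F_k\le4\Theta\sum_{i\ge q}\min\{1,kp_i\}\le16\,\Theta D(\gamma_+/k)\le144\,\Phi_k(\gamma_+).$$

*Lower bound.* Write $\gamma=\gamma_-$ and $D=D(\gamma_-)$. Dropping the off-diagonal terms of (6) gives

$$\chi_i^{(k)}\ge\eta_i\sum_{l<k}(1-p_i)^{2l}\ge\eta_i\frac{1-e^{-2kp_i}}{2p_i}\ge\frac{k\eta_i}{1+2kp_i}.$$

If $i\ge q$ and $\lambda_i\le\gamma$, then Lemma 2(d) and $p_i\ge\lambda_i/(8\gamma)$ imply

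$$\chi_i^{(k)}\ge\frac1{18432\,\gamma D}\cdot\frac{\lambda_i}{\lambda_i+\gamma/k}.$$

These indices contribute at most $18432F_k$ to $\Phi_k(\gamma)$.

At most $2D$ indices $i\ge q$ have $\lambda_i>\gamma$, and they contribute at most $2/\gamma$. By Lemma 1(a) and Jensen's inequality, $F_k\ge F_1=E[T]\ge1/(5\gamma)$. Altogether $\Phi_k(\gamma)\le18442F_k$.

*Comparison of the two sides.* The inequality $\Phi_k(\gamma_+)\le K^2\Phi_k(\gamma_-)$ follows from $D(\gamma_+/k)\le KD(\gamma_-/k)$ and $D(\gamma_+)\ge D(\gamma_-)$.

Let $\omega_j^\pm$ be the weights at $\gamma_\pm$. Put $R=\lambda_q/\lambda_{q+6}$ and $S=\sum_j\omega_j^-(1-\omega_j^+)$. Then

$$\tfrac{11}2=\sum_j(\omega_j^+-\omega_j^-)=(K-1)S .$$

Restricting $S$ to $j\ge q$ gives $S\ge(1-\omega_q^+)/2$. Restricting it to $j\le q+6$ gives $S\ge\omega_{q+6}^-$, because $\sum_{j\le q+6}(1-\omega_j^+)\ge1$.

For the seven indices $q\le j\le q+6$ we thus have $1-\omega_j^+\le2RS$ and $\omega_j^-\le RS$. Hence $\frac{11}2\ge7(1-3RS)$, so $S\ge1/(14R)$ and $K\le1+77R\le78R$. ∎

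*Remark 1.* The quantity $\gamma\Phi_k(\gamma)$ is a weighted average of the numbers

$$\frac{\lambda_j+\gamma}{\lambda_j+\gamma/k}\asymp\min\{k,1+\gamma/\lambda_j\},\qquad j\ge q .$$

For bounded $K$, estimate (3) amounts to replacing this average by its largest term. As $k\to\infty$, $1/\Phi_k(\gamma)$ tends to a value within a factor two of the arithmetic mean of $\min\{\lambda_j,\gamma\}$ over $j\ge q$. In the limiting error, this mean takes the place of $\sigma_r^2$.

The same function controls the fluctuations caused by an arbitrary perturbation of the data.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbf d^{(k)}$ be the change in $\mathbf x^{(k)}$ when $\mathbf b$ is changed by $\boldsymbol\varepsilon\in\mathbb R^m$. Then $E[\mathbf d^{(k)}]=\operatorname{diag}(1-(1-p_i)^k)A^\dagger\boldsymbol\varepsilon$, and*

$$\frac{\Phi_k(\gamma_-)}{20000}\|\boldsymbol\varepsilon_N\|^2\le E\|\mathbf d^{(k)}-E\mathbf d^{(k)}\|^2\le153\,\Phi_k(\gamma_+)\|\boldsymbol\varepsilon\|^2 .$$

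*Proof.* Put $\mathbf y=A^\dagger\boldsymbol\varepsilon$. The part $\boldsymbol\varepsilon_R$ contributes $\mathbf y-(I-P_k)\cdots(I-P_1)\mathbf y$ to $\mathbf d^{(k)}$, where $P_l$ is the projector of step $l$. This gives the mean. As in (7), the variance equals

$$F_k\|\boldsymbol\varepsilon_N\|^2+\sum_i\Delta_iy_i^2,\qquad \Delta_i=(B^k\mathbf 1)_i-(1-p_i)^{2k}\ge0 .$$

By Lemma 2(b) with the indices exchanged, and since $B^l\mathbf 1\le\mathbf 1$,

$$(B^{l+1}\mathbf 1)_i\le(1-p_i)^2(B^l\mathbf 1)_i+M_{ii}+\lambda_i\boldsymbol\eta^TB^l\mathbf 1 .$$

Thus $\Delta_i\le M_{ii}/p_i+\lambda_iF_k$. With $h(t)=t/(1+t)$, integration by parts in $g_i$ and (12) give

$$M_{ii}\le E[t\,h(t)]=\lambda_iE\bigl[h(t)T'+2h'(t)a_i^TV^{-2}a_i\bigr]\le3\lambda_iE[h(t)T']\le9\lambda_ip_i/\gamma_+ .$$

Since $\sum_i\lambda_iy_i^2=\|\boldsymbol\varepsilon_R\|^2$, the claim follows from Theorem 1. ∎

### 2.4 | The total error

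The number $\nu$ in the next proof is a truncated form of the acceleration parameter of [15], which was estimated for random sketches in [16].

**Lemma 3.** *Let $1\le q\le r-6$ and $\mathbf y=\sum_{l=0}^{k-1}B^l\mathbf 1$. Then*

$$y_i\le\min\{k,5\gamma_-/\lambda_i\}+300\,\gamma_-\Phi_k(\gamma_+).$$

*Proof.* Put $z_i=\min\{k,1/p_i\}$. Unrolling the diagonal part of $B$ and summing over $l$ gives

$$y_i\le z_i+\frac1{p_i+s_i}\sum_{j\ne i}M_{ij}y_j\le z_i+\frac1{2s_i}\sum_{j\ne i}M_{ij}y_j .$$

Suppose that $\sum_{j\ne i}M_{ij}z_j\le\nu s_i$ for all $i$. At an index maximizing $y_i-z_i$, the last display then shows that $\max_i(y_i-z_i)\le\nu$.

To find such a $\nu$, we use Lemma 2(a). If $\lambda_j>\gamma_+$, then $z_j\le8K$. Otherwise $\lambda_jz_j\le8\gamma_-\min\{1,k\lambda_j/\gamma_+\}$. By (4), at most $2D(\gamma_+)$ indices $j<q$ are of the second kind. Therefore

$$\sum_{\lambda_j\le\gamma_+}\lambda_jz_j\le32\,\gamma_-D(\gamma_+/k).$$

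By Lemma 2(b) and (c), we may take $\nu=8K+288\gamma_-\Phi_k(\gamma_+)$. Finally, $z_i\le\min\{k,5\gamma_-/\lambda_i\}+3$ and $1\le K\le\gamma_-\Phi_k(\gamma_+)$. ∎

**Theorem 2.** *With Gaussian sampling and $1\le q\le r-6$, the RRI iterates satisfy*

$$E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2\le\sum_i\min\Bigl\{1,\frac{5\gamma_-}{k\lambda_i}\Bigr\}(e_i^{(0)})^2+300\,\Phi_k(\gamma_+)\Bigl(\frac{\gamma_-\|\mathbf e^{(0)}\|^2}k+\|\mathbf b_N\|^2\Bigr).$$

*Proof.* The vectors $B^l\mathbf 1$ decrease entrywise, so $B^k\mathbf 1\le k^{-1}\sum_{l<k}B^l\mathbf 1$. Insert Lemma 3 and Theorem 1 into (7). ∎

## 3 | THE EXTENDED METHOD WITH GAUSSIAN SAMPLING

Building on the randomized extended Kaczmarz method [4, 17], Wu and Xiang remove $\mathbf b_N$ by a second iteration. We consider their extended RRI (ERRI) method with identity parameter matrices and equal block sizes.

**The ERRI method with Gaussian sampling.** *Start from $\mathbf x^{(0)}=0$ and $\mathbf z^{(0)}=\mathbf b$. At step $k$, draw independent standard Gaussian matrices $\hat\Omega_k\in\mathbb R^{n\times q}$ and $\Omega_k\in\mathbb R^{m\times q}$. Set*

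$$\mathbf z^{(k)}=\bigl(I-A\hat\Omega_k(A\hat\Omega_k)^\dagger\bigr)\mathbf z^{(k-1)},$$

*and perform step (2) with $\mathbf b-\mathbf z^{(k)}$ in place of $\mathbf b$.*

**Theorem 3.** *Let $1\le q\le r-6$ and $\mu=\lambda_r/(3\lambda_r+5\gamma_-)$. There is an absolute constant $C$ such that the above ERRI iterates satisfy*

$$E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2\le CK(1+k\mu)(1-\mu)^k\bigl(\|\mathbf x_{\rm LS}\|^2+\Phi_k(\gamma_+)\|\mathbf b_R\|^2\bigr)$$

*for $k=1,2,\dots$.*

*Proof.* Put $\mathbf e^{(k)}=\mathbf x^{(k)}-\mathbf x_{\rm LS}$ and $\mathbf u^{(k)}=\mathbf z^{(k)}-\mathbf b_N$. In singular coordinates,

$$\mathbf u^{(k)}=(I-\hat P_k)\mathbf u^{(k-1)},\qquad \mathbf e^{(k)}=(I-P_k)\mathbf e^{(k-1)}-P_k\Sigma^{-1}\mathbf u^{(k)}, \tag{18}$$

where all $P_k,\hat P_k$ are independent copies of $P$, and $\mathbf u^{(0)}=\mathbf b_R=\Sigma\mathbf x_{\rm LS}$.

Let $\rho=1-\mu$ and $U_l=E\|\mathbf u^{(l)}\|^2$. The two terms of $\mathbf e^{(k)}$ in (18) are orthogonal. Since $\mu\le p_i\le3\lambda_i/\gamma_+$, we obtain, as in [2],

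$$E\|\mathbf e^{(k)}\|^2\le\rho^k\Bigl(\|\mathbf x_{\rm LS}\|^2+\frac3{\gamma_+}\sum_{l=1}^k\rho^{-l}U_l\Bigr).$$

The sequence $\rho^{-l}U_l$ is nonincreasing. With $L=\min\{k,\lfloor1/\mu\rfloor\}$, we have $\rho^{-l}\le e$ for $l<L$, and $k/L\le1+2k\mu$. Hence

$$\sum_{l=1}^k\rho^{-l}U_l\le\frac kL\sum_{l<L}\rho^{-l}U_l\le e(1+2k\mu)\sum_{l<k}U_l .$$

By (5) and Lemma 3, the last sum is at most $5\gamma_-\|\mathbf x_{\rm LS}\|^2+300\gamma_-\Phi_k(\gamma_+)\|\mathbf b_R\|^2$. Combining these estimates proves the theorem. ∎

*Remark 2.* In [2, Theorem 4], the coefficient of $\|\mathbf b_R\|^2$ grows linearly in $k$ until the geometric decay sets in. Theorem 3 replaces this growth by that of $\Phi_k$. Decay rates that improve with the block size are already available for consistent systems [7], so the new feature here is the prefactor.

## 4 | RESULTS FOR MODEL SPECTRA

**Case 1: Large stable rank.** Here the limiting error can be found with an asymptotically exact constant.

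**Corollary 2.** *If $\|A\|_F^2>(q+5)\|A\|^2$, then the RRI method with Gaussian sampling satisfies*

$$\frac{r\|\mathbf b_N\|^2}{\|A\|_F^2+(q+1)\|A\|^2}\le\lim_{k\to\infty}E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2\le\frac{r\|\mathbf b_N\|^2}{\bigl(\|A\|_F-\sqrt{q+5}\,\|A\|\bigr)^2}.$$

*Proof.* The hypothesis implies $r\ge q+6$. The first term in (7) tends to zero, and $\boldsymbol\chi^{(k)}$ increases to a finite limit $\boldsymbol\chi$.

Choose $\gamma=\|A\|\|A\|_F/\sqrt{q+5}-\lambda_1>0$ and put $x=d(\gamma)-q$. From $d(\gamma)\ge\|A\|_F^2/(\gamma+\lambda_1)$ we get

$$\gamma(x-5)\ge\bigl(\|A\|_F-\sqrt{q+5}\,\|A\|\bigr)^2>0 .$$

The proof of (17) applies to this $\gamma$. Together with (4), it gives

$$\chi_i\le\Theta(\gamma)\le\frac{x-2}{\gamma(x-3)(x-4)}\le\frac1{\gamma(x-5)},$$

which proves the upper bound.

If $i$ minimizes $\chi_i$, then (6) gives $\chi_i\ge\eta_i/p_i$. By (11), $g_i^T\nabla_{g_i}\|v_i\|^2\le2\|v_i\|^2$. Integrating the field $\|v_i\|^2g_i$ by parts therefore yields

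$$M_{ii}\le\lambda_iE\bigl[\|g_i\|^2\|v_i\|^2\bigr]\le(q+2)\lambda_i\eta_i .$$

With Lemma 2(b), this gives $p_i=\sum_jM_{ij}\le(\|A\|_F^2+(q+1)\lambda_1)\eta_i$, and the lower bound follows. ∎

Thus the limiting error is $(1+o(1))\,r\|\mathbf b_N\|^2/\|A\|_F^2$ as $q\|A\|^2/\|A\|_F^2\to0$, however small $\sigma_r$ is.

**Case 2: Severely ill-posed problems.** Let $\lambda_j\asymp\varrho^{\,j}$ with $0<\varrho<1$ fixed, and let $q\le r-6$. The inequalities

$$\tfrac12\le D(\gamma_-)\le\gamma_-^{-1}\sum_{j\ge q}\lambda_j,\qquad 1\le\sum_{j\le q+6}(1-\omega_j^+)\le\gamma_+\sum_{j\le q+6}\lambda_j^{-1}$$

show that $\gamma_\pm\asymp\lambda_q$. Hence $D(\gamma_\pm/k)\asymp\sum_{l=0}^{r-q}\min\{1,k\varrho^{\,l}\}$, and Theorem 1 gives

$$F_k\asymp\lambda_q^{-1}\min\{1+\ln k,\ r-q\},$$

uniformly in $q$, $r$ and $k$. By Lemma 2(a), the right side of (3) has order $\lambda_q^{-1}\min\{k,\varrho^{-(r-q)}\}$.

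**Case 3: Mildly ill-posed problems.** Let $\lambda_j\asymp j^{-\beta}$ with $\beta>1$ fixed, and let $r\ge2q+10$. Comparison with an integral gives $d(\gamma)\le C\gamma^{-1/\beta}$. Also $d(\lambda_{2q+10})\ge q+5$. Hence $\gamma_\pm\asymp q^{-\beta}$ and $D(\gamma_\pm/k)\asymp\min\{qk^{1/\beta},r\}$. Theorem 1 gives

$$F_k\asymp q^\beta\min\{k^{1/\beta},\ r/q\}, \tag{19}$$

again uniformly in $q$, $r$ and $k$. The right side of (3) has order $q^\beta\min\{k,(r/q)^\beta\}$.

In this case we can also bound the total errors from below.

**Theorem 4.** *Let $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, let $r\ge2q+10$, and use Gaussian sampling. There are $c,C>0$, depending only on $q$, $\beta$ and the constants in the decay assumption, such that the following hold for $1\le k\le r^\beta$.*

*(a) If $\mathbf e^{(0)}=A^T\mathbf f$, then the RRI iterates satisfy*

$$c\,k^{1/\beta}\Bigl(\frac{\|A\mathbf e^{(0)}\|^2}k+\|\mathbf b_N\|^2\Bigr)\le E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2\le C\,k^{1/\beta}\Bigl(\frac{\|\mathbf f\|^2}k+\|\mathbf b_N\|^2\Bigr).$$

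*(b) The ERRI iterates of Section 3 satisfy*

$$c\,k^{1/\beta}\|A^T\mathbf b\|^2\le E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2\le C\bigl(\|\mathbf x_{\rm LS}\|^2+k^{1/\beta}\|\mathbf b_R\|^2\bigr).$$

*Proof.* The upper bounds follow from Theorems 2 and 3, since $\gamma_\pm\asymp1$ and $\Phi_k(\gamma_+)\asymp k^{1/\beta}$.

For the lower bounds we first show that

$$M_{ij}\ge c\lambda_i\lambda_j\qquad(i\ne j). \tag{20}$$

Let $Y=W-a_ia_i^T-a_ja_j^T$. It dominates $\lambda_{q+2}$ times a sum of $q$ of the matrices $g_lg_l^T$, and $E[\operatorname{tr}Y]\le C$. So with probability at least $\frac12$, its eigenvalues lie in a fixed interval $[c,C]$. Two applications of the Sherman–Morrison formula give

$$P_{ij}=\frac{\sigma_i\sigma_j\,g_i^TY^{-1}g_j}{(1+a_i^TY^{-1}a_i)\bigl(1+a_j^T(Y+a_ia_i^T)^{-1}a_j\bigr)} .$$

For such $Y$ and for $\|g_i\|,\|g_j\|\le1$, the denominator is bounded. The Gaussian integral of $(g_i^TY^{-1}g_j)^2$ over this region is $\operatorname{tr}Y^{-2}$ times a positive constant depending on $q$. This proves (20).

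Let $N=\max\{2,\lfloor k^{1/\beta}\rfloor\}\le r$ and $J=\{i:N/2\le i\le N\}$. For every $j$, the set $J\setminus\{j\}$ has at least $N/3$ elements. For $i\in J$, Lemma 2(a) gives

$$p_i\asymp\lambda_i\asymp1/k,\qquad (1-p_i)^{2k}\ge e^{-6k\lambda_i/\gamma_+}\ge c .$$

(a) Condition on the first step. Jensen's inequality, (5) and (20) give

$$E\|\mathbf e_I^{(k)}\|^2\ge\sum_{i\in J}(1-p_i)^{2k-2}\sum_{j\ne i}M_{ij}(e_j^{(0)})^2\ge c\,\frac Nk\|A\mathbf e^{(0)}\|^2 .$$

Now apply (7) and (19).

(b) From (18),

$$E[e_i^{(k)}\mid\mathbf u^{(1)}]=(1-p_i)^ke_i^{(0)}-kp_i(1-p_i)^{k-1}u_i^{(1)}/\sigma_i .$$

By (5), $\operatorname{Var}(u_i^{(1)})\ge\sum_{j\ne i}M_{ij}(u_j^{(0)})^2$. Hence

$$E\|\mathbf e^{(k)}\|^2\ge\sum_{i\in J}\frac{(kp_i)^2(1-p_i)^{2k-2}}{\lambda_i}\operatorname{Var}(u_i^{(1)})\ge cN\sum_j\lambda_j(u_j^{(0)})^2=cN\|A^T\mathbf b\|^2 .\qquad∎$$

*Remark 3.* Part (a) proves that semiconvergence occurs, which an upper bound alone cannot do. Suppose that $\|\mathbf f\|\asymp\|A\mathbf e^{(0)}\|\asymp1$ and $\delta=\|\mathbf b_N\|\in[r^{-\beta/2},1]$. By (a) and (19), the smallest mean squared error has order $\delta^{2-2/\beta}$, and this order is reached at $k\asymp\delta^{-2}$. The limiting error has order $r\delta^2$, which is larger by a factor of order $r\delta^{2/\beta}$. A related limit on the decay of the iteration error is known for noiseless stochastic gradient descent [18].

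Part (b) shows that the ERRI error has a transient of order $k^{1/\beta}$, even when $\mathbf b_N=0$.

## 5 | CONCLUSIONS

For Gaussian sampling with $q\le r-6$, we have replaced the semiconvergence bound of Wu and Xiang by upper and lower bounds expressed through the tail effective dimension $D$. They determine the mean squared noise error at every iteration, up to a factor depending only on $\sigma_q/\sigma_{q+6}$. The same function enters our bounds for the total error of the RRI and ERRI methods.

The constants in (16) have not been optimized, and its two sides need not match when there is a large gap between $\sigma_q$ and $\sigma_{q+6}$. The proofs rely on fresh Gaussian sketches and make no claim about discrete sampling.

## REFERENCES

1. Gower RM, Richtárik P. Randomized iterative methods for linear systems. SIAM J Matrix Anal Appl. 2015;36:1660–1690.
2. Wu N, Xiang H. Semiconvergence analysis of the randomized row iterative method and its extended variants. Numer Linear Algebra Appl. 2020;e2334.
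3. Needell D. Randomized Kaczmarz solver for noisy linear systems. BIT Numer Math. 2010;50:395–403.
4. Zouzias A, Freris NM. Randomized extended Kaczmarz for solving least squares. SIAM J Matrix Anal Appl. 2013;34:773–793.
5. Rebrova E, Needell D. On block Gaussian sketching for the Kaczmarz method. Preprint, arXiv:1905.08894.
6. Gan Y, Wu G. On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems; 2026. Preprint, arXiv:2608.22259.
7. Dereziński M, Rebrova E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. SIAM J Math Data Sci. 2024;6:127–153.
8. Goldshlager G, Hu J, Lin L. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing; 2025. Preprint, arXiv:2502.00882.
9. Dereziński M, Liang F, Liao Z, Mahoney MW. Precise expressions for random projections: Low-rank approximation and randomized Newton. NeurIPS; 2020.
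10. Dieuleveut A, Bach F. Nonparametric stochastic approximation with large step-sizes. Ann Statist. 2016;44:1363–1399.
11. Zou D, Wu J, Braverman V, Gu Q, Kakade SM. Benign overfitting of constant-stepsize SGD for linear regression. COLT; 2021.
12. Jain P, Kakade SM, Kidambi R, Netrapalli P, Pillutla VK, Sidford A. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). FSTTCS; 2017.
13. Haff LR. An identity for the Wishart distribution with applications. J Multivariate Anal. 1979;9:531–544.
14. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 2011;53:217–288.
15. Gower RM, Hanzely F, Richtárik P, Stich SU. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. NeurIPS; 2018.
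16. Dereziński M, LeJeune D, Needell D, Rebrova E. Fine-grained analysis and faster algorithms for iteratively solving linear systems. J Mach Learn Res. 2025;26.
17. Du K. Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer Linear Algebra Appl. 2019;26:e2233.
18. Berthier R, Bach F, Gaillard P. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS; 2020.
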